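# A Short Proof of Identification and Asymptotic Normality for Proximal Synthetic Control with Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal synthetic control with surrogates, due to Liu, Tchetgen Tchetgen and Varjão, estimates the effect of an intervention on one unit from donors, surrogates, and proxies for both. Its theory consists of an identification theorem and two limit theorems, the latter obtained from the general theory of nonlinear GMM. We derive all three from one residual identity. Conditioning the identity on the proxies describes the entire identified set, before and after treatment at once. Averaging it against the instruments gives the estimation error exactly. The proof needs no uniform law of large numbers, compactness argument, preliminary consistency theorem, or mean-value expansion, and it allows singular weight and covariance matrices. We also state four conditions that the original proofs use implicitly, and show by example that none can be omitted.

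## 1 Introduction

A synthetic control replaces the unobserved untreated path of a treated unit with a weighted combination of donor units (Abadie and Gardeazabal, 2003; Abadie et al., 2010). In a factor model the donors measure the factors with error, so least squares generally gives inconsistent weights. Shi et al. (2021) remove this bias by using further proxies of the factors as instruments. Liu, Tchetgen Tchetgen and Varjão (2023), henceforth LTV, add surrogates, which are series driven by the same factors as the treatment effect. Their Theorem 3.1 identifies the donor and surrogate weights. Their Theorems 3.2 and 3.3 give normal limits for generalized method of moments (GMM) estimators of the weights and of the average treatment effect on the treated (ATT).

The only proofs of these results that we know are LTV's. For identification, they treat each potential outcome and each regime in turn, and then argue uniqueness. For inference, they list nine regularity conditions and invoke Theorem 3.2 of Hall (2005). That theorem is designed for nonlinear moments. It rests on uniform convergence of the criterion over a compact set, consistency of the minimizer, a mean-value expansion, and uniform convergence of the Jacobian.

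We start instead from the identity
$$Y_t-D_t'b=e_t-D_t'(b-\eta).\tag{1}$$
Here $D_t$ stacks the donors and, after treatment, the surrogates. The vector $\eta$ holds the true weights, $b$ is arbitrary, and $e_t$ involves only error terms. The conditional mean of (1) gives the validity of the moment equations and their full solution set in one step. Its sample mean against the instruments makes the GMM criterion an explicit quadratic, which removes all four ingredients of the nonlinear theory. For identification the gain is economy, since the mechanism is LTV's. For inference, a general theorem is replaced by a direct calculation.

We prove every conclusion of the three theorems, assuming only what the original proofs use. Some of those hypotheses are implicit in LTV, and the statements are false without them. Remarks 2.1, 3.1 and 3.2 specify them.

The individual devices are known. The pre-treatment residual and conditioning argument are those of Shi et al. (2021, Theorems 1 and 2). Uniqueness through completeness is standard (Newey and Powell, 2003; Miao et al., 2018). The explicit solution of linear GMM is textbook instrumental variables theory (Sargan, 1958; Hayashi, 2000, Chapter 3), and Fry (2023) uses the corresponding normal equations for a related synthetic control estimator. Shi et al. and LTV both write their moments in stacked linear form, although LTV then pass to the nonlinear theorem. Our contribution is to carry that form through the whole argument and to determine which hypotheses it needs.

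Section 2 fixes the model, and Section 3 states the theorems. Section 4 gives two extensions, and Section 5 concludes. The complete proofs are in Appendices A and B, and the examples are in Appendix C.

## 2 Setup and Notation

At dates $t=1,\dots,T$ we observe an outcome $Y_t$, donors $W_t\in\mathbb R^N$, surrogates $X_t\in\mathbb R^H$, and proxies $Z_{0,t},Z_{1,t}$. Let $1<T_0<T$ and $I_t=\mathbf 1\{t>T_0\}$. The observed outcome is $Y_t=Y_t(I_t)$, and the ATT is
$$\tau=\frac1{T-T_0}\sum_{t=T_0+1}^TE[Y_t(1)-Y_t(0)].$$
The model has latent factors $\lambda_t,\rho_t$ and fixed loadings $\beta,\Gamma,\theta,\Phi$:
$$\begin{aligned}Y_t(0)&=\lambda_t'\beta+\epsilon_{Y,t}, & W_t'&=\lambda_t'\Gamma+\epsilon_{W,t}',\\ Y_t(1)-Y_t(0)&=\rho_t'\theta+\delta_t, & X_t'&=\rho_t'\Phi+\epsilon_{X,t}'.\end{aligned}\tag{2}$$
Factors and errors are integrable, and equalities between random variables hold almost surely. To handle the two regimes together, put $D_t=(W_t',I_tX_t')'$ and
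$$(L_t,Z_t)=\begin{cases}(\lambda_t,\ Z_{0,t}),&t\le T_0,\\ \big((\lambda_t,\rho_t),\ (Z_{0,t},Z_{1,t})\big),&t>T_0.\end{cases}$$
The following assumptions are numbered as in LTV.

**Assumption 2.1** (Errors). The errors $\epsilon_{Y,t},\epsilon_{W,t}$ have mean zero given $\lambda_t$, and $\delta_t,\epsilon_{X,t}$ have mean zero given $\rho_t$. For $t>T_0$, all four have mean zero given $(\lambda_t,\rho_t)$.

**Remark 2.1.** LTV call the errors conditionally mean independent but display only the separate conditional means. Their Appendix A uses joint conditioning, as stated here. With separate conditioning alone, the theorem is false (Example C.1). They also assume that the errors are independent of one another, which we do not need.

**Assumption 2.2** (Weights). There are vectors $\alpha,\gamma$ with $\Gamma\alpha=\beta$ and $\Phi\gamma=\theta$. We write $\eta=(\alpha',\gamma')'$.

**Assumption 2.3** (Proxies). For every $t$, $Z_t\perp\!\!\!\perp(Y_t,D_t)\mid L_t$.

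**Assumption 2.4** (Completeness). For every $t$, if $h(D_t)$ is square integrable and $E[h(D_t)\mid Z_t]=0$, then $h(D_t)=0$.

## 3 Identification and Estimation

In this notation, LTV's pre- and post-treatment moment equations form the single system
$$E[Y_t-D_t'b\mid Z_t]=0,\qquad t=1,\dots,T.\tag{3}$$
Call the regressors *collinear* if some $v\ne0$ satisfies $D_t'v=0$ at every date.

**Theorem 3.1** (Identification).

1. *Under Assumptions 2.1–2.2, $E[Y_t(0)]=E[W_t'\alpha]$ and $E[Y_t(1)]=E[W_t'\alpha+X_t'\gamma]$ for every $t$.*
2. *Under Assumptions 2.1–2.3, $\eta$ solves (3).*
3. *Under Assumptions 2.1–2.4, with $D_t$ square integrable, $b$ solves (3) if and only if $D_t'b=D_t'\eta$ for every $t$. Hence $\eta$ is the unique solution exactly when the regressors are not collinear.*

**Remark 3.1.** LTV's uniqueness step applies completeness to a linear function of $(W_t,X_t)$ and concludes that its coefficients vanish. It therefore presupposes square integrability and the absence of collinearity. Neither follows from Assumptions 2.1–2.4, and neither can be dropped (Examples C.2 and C.3).

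For estimation, choose vector functions $g_0,g_1$ and define
$$V_t=\begin{pmatrix}(1-I_t)\,g_0(Z_{0,t})\\ I_t\,g_1(Z_{0,t},Z_{1,t})\end{pmatrix},\qquad U_t(b)=V_t(Y_t-D_t'b),\qquad J_t=V_tD_t'.$$
To estimate the ATT as well, write $b=(a',c')'$ and append two rows:
$$\tilde U_t(b,r)=\begin{pmatrix}U_t(b)\\ I_t(Y_t-W_t'a-r)\\ I_t(X_t'c-r)\end{pmatrix},\qquad \tilde J_t=\begin{pmatrix}J_t&0\\ I_t(W_t',\,0')&I_t\\ I_t(0',\,-X_t')&I_t\end{pmatrix}.$$

We use common notation for the two problems. The true parameter $\vartheta$ is $\eta$ or $(\eta',\tau)'$. The function $m(\cdot)$ is the average over $t\le T$ of $U_t$ or $\tilde U_t$, and $\hat G$ is the average of $J_t$ or $\tilde J_t$. The GMM estimator $\hat\vartheta$ (Hansen, 1982) minimizes $m(s)'\Omega_Tm(s)$ over $s\in\Theta$. With limits taken as $T\to\infty$, set
$$G=\lim E[\hat G],\qquad \Omega=\operatorname{plim}\Omega_T,\qquad S=\lim\operatorname{Var}\{\sqrt T\,m(\vartheta)\},\qquad A=(G'\Omega G)^{-1}G'\Omega.$$
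Thus $G$ is LTV's matrix, with the regime indicators averaged over time.

**Assumption 3.1** (Weak dependence). The central limit theorem applies to the moments at the true value: $\sqrt T\{m(\vartheta)-E\,m(\vartheta)\}\xrightarrow{d}N(0,S)$.

**Theorem 3.2** (Weights). *Consider the estimator of $\vartheta=\eta$ based on $U_t$. Under Assumptions 2.1–2.3 and regularity conditions B.1–B.3 of Appendix B,*
$$\sqrt T(\hat\vartheta-\vartheta)=A\sqrt T\,m(\vartheta)+o_p(1).\tag{4}$$
*If Assumption 3.1 also holds, then*
$$\sqrt T(\hat\vartheta-\vartheta)\xrightarrow{d}N\!\left(0,\ (G'\Omega G)^{-1}G'\Omega S\Omega G(G'\Omega G)^{-1}\right).\tag{5}$$

**Theorem 3.3** (ATT). *The same statements hold for the estimator of $\vartheta=(\eta',\tau)'$ based on $\tilde U_t$.*

**Remark 3.2.** LTV assume weakly dependent errors without defining the term. They explain that the assumption is there to make laws of large numbers and central limit theorems applicable, and Assumption 3.1 records that meaning. If the term meant only strong mixing or vanishing correlations, (5) would be false (Example C.4). Expansion (4) does not use Assumption 3.1, so (5) is equivalent to a central limit theorem for $A\sqrt T\,m(\vartheta)$. Section 4.2 derives Assumption 3.1 from a primitive condition.

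## 4 Extensions

Neither extension is needed for the proofs of Theorems 3.1–3.3.

### 4.1 Singular Weight and Covariance Matrices

LTV require $\Omega$ and $S$ to be positive definite, whereas our proof inverts only $G'\Omega G$. Provided that this matrix is invertible, three further cases are covered.

- Some moments may receive zero weight. Estimation from post-treatment data alone is an example.
- $T_0$ may stay fixed as $T$ grows. The pre-treatment block of $S$ is then zero.
- In Theorem 3.3, $g_1$ may have a constant coordinate. The last two rows of $\tilde U_t$ add up to $I_t(Y_t-D_t'b)$, so $S$ is then singular.

### 4.2 A Primitive Condition for Weak Dependence

The moment series changes form at $T_0$, so a central limit theorem for stationary sequences does not apply to it directly. The martingale decomposition of Gordin (1969) handles the break. Hansen (1982) uses a condition of the same type for stationary GMM.

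Write the moment vector at the true value as $P_tu_t$, where
$$u_t=\begin{pmatrix}g_0(Z_{0,t})\{Y_t(0)-W_t'\alpha\}\\ g_1(Z_{0,t},Z_{1,t})\{Y_t(1)-W_t'\alpha-X_t'\gamma\}\\ Y_t(1)-W_t'\alpha-\tau\\ X_t'\gamma-\tau\end{pmatrix}.$$
The coordinate projection $P_t$ keeps the first block for $t\le T_0$ and the other blocks for $t>T_0$. For Theorem 3.2, omit the last two rows.

**Theorem 4.1.** *Let $u_t$ be a fixed square-integrable function of $\xi_t$, where $(\xi_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic and does not depend on $T$. Put $\mathcal F_t=\sigma(\xi_s:s\le t)$. If $\sum_{k\ge1}\|E(u_k\mid\mathcal F_0)\|_2<\infty$ and the limit $S$ exists, then Assumption 3.1 holds.*

*Proof.* We use the theorem of McLeish (1974): if a martingale difference array satisfies $E\max_tx_{T,t}^2\to0$ and $\sum_tx_{T,t}^2\xrightarrow{p}\sigma^2$ for a constant $\sigma^2>0$, then $\sum_tx_{T,t}\xrightarrow{d}N(0,\sigma^2)$.

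Summability forces $Eu_t=0$. Put
$$R_t=\sum_{k\ge1}E(u_{t+k}\mid\mathcal F_t),\qquad M_t=u_t+R_t-R_{t-1}.$$
Since $E(u_t+R_t\mid\mathcal F_{t-1})=R_{t-1}$, the $M_t$ are stationary, ergodic, square-integrable martingale differences. The sum $\sum_{t\le T}P_t(u_t-M_t)$ telescopes within each regime, so its $L^2$ norm is at most $4\|R_0\|_2$.

Fix a unit vector $v$ and let $x_{T,t}=v'P_tM_t/\sqrt T$. Then $\sum_tx_{T,t}-\sqrt T\,v'm(\vartheta)\to0$ in $L^2$, and therefore $\sum_tEx_{T,t}^2\to v'Sv$. If $v'Sv=0$, this already gives $\sqrt T\,v'm(\vartheta)\xrightarrow{p}0$.

Otherwise, apply the ergodic theorem in each regime, as in Step 2 of Appendix B, to get $\sum_tx_{T,t}^2\xrightarrow{p}v'Sv$. For every $\varepsilon>0$,
$$E\max_tx_{T,t}^2\le\varepsilon+E\big[|M_0|^2\mathbf 1\{|M_0|^2>\varepsilon T\}\big]\longrightarrow\varepsilon.$$
McLeish's theorem and the Cramér–Wold device complete the proof. ∎

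## 5 Conclusion

Once the factors cancel, proximal synthetic control with surrogates is one linear instrumental variables equation. Its conditional mean gives identification, and its sample mean gives the estimator in closed form. The identification proof allows any time dependence. Our limit theorems, like LTV's, require stationarity and do not cover trending factors. The exact formula (8) below holds in finite samples and may be useful for that case.

## Appendix A: Proof of Theorem 3.1

By (2) and Assumption 2.2, the factors cancel: for $j\in\{0,1\}$,
$$Y_t(j)-W_t'\alpha-jX_t'\gamma=\epsilon_{Y,t}-\epsilon_{W,t}'\alpha+j(\delta_t-\epsilon_{X,t}'\gamma).\tag{6}$$
The right side has mean zero, which proves part 1.

At $j=I_t$ the left side is $e_t:=Y_t-D_t'\eta$, a function of $(Y_t,D_t)$. Assumptions 2.3 and 2.1 therefore give $E[e_t\mid L_t,Z_t]=E[e_t\mid L_t]=0$. Conditioning (1) on $Z_t$ yields, for every $b$,
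$$E[Y_t-D_t'b\mid Z_t]=E[D_t'(\eta-b)\mid Z_t].\tag{7}$$
The right side vanishes if $D_t'(\eta-b)=0$ and, under the hypotheses of part 3, only then. This proves parts 2 and 3. ∎

## Appendix B: Proof of Theorems 3.2 and 3.3

We use three regularity conditions.

**Assumption B.1** (Stationarity and ergodicity). Within each regime, $(D_t,Z_t)$ is distributed as a stretch of a strictly stationary ergodic sequence whose law does not depend on $T$. The moment function at $\vartheta$ and its Jacobian are integrable. The limit $G$ exists, as it does whenever $T_0/T$ converges.

**Assumption B.2** (Criterion). The matrix $\Omega_T$ is symmetric positive semidefinite and converges in probability to a constant $\Omega$. The matrix $G'\Omega G$ is invertible, and $\vartheta$ is an interior point of $\Theta$.

**Assumption B.3** (Variance). The limit $S$ exists and is finite.

LTV's covariance formula presupposes that $G$ exists and that $G'\Omega G$ is invertible. Everything else above is contained in their conditions B.1–B.5 and B.8. We do not use their B.6, B.7 or B.9. Nor do we use completeness, in line with their Remark 3.2.

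*Step 1: the moments at the true value.* By (7), $E[e_t\mid Z_t]=0$. Since $V_t$ is a function of $Z_t$, we get $E[U_t(\eta)]=E[V_te_t]=0$. By (6), for $t>T_0$,
$$E[Y_t-W_t'\alpha]=E[X_t'\gamma]=E[Y_t(1)-Y_t(0)].$$
Under B.1 the middle term depends on neither $t$ nor $T$, so all three terms equal $\tau$. Hence $E\,m(\vartheta)=0$ in both problems. By B.3 and Chebyshev's inequality, $\sqrt T\,m(\vartheta)=O_p(1)$.

*Step 2: the slope.* The $L^1$ ergodic theorem states that a centered sum of $n$ consecutive terms of an integrable, stationary, ergodic sequence has $L^1$ norm $o(n)$. This norm is then $o(T)$ uniformly over $n\le T$. Applying the bound once in each regime gives $\hat G-E[\hat G]\to0$ in $L^1$, so $\hat G\xrightarrow{p}G$.

*Step 3: the minimizer.* By (1) and the form of the two appended rows,
$$m(s)=m(\vartheta)-\hat G(s-\vartheta)\qquad\text{for every }s.$$
The criterion is therefore a quadratic with Hessian $2\hat G'\Omega_T\hat G$. By Step 2 and B.2, this matrix is positive definite with probability tending to one. On that event the unique unconstrained minimizer is
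$$\vartheta+\hat A\,m(\vartheta),\qquad \hat A=(\hat G'\Omega_T\hat G)^{-1}\hat G'\Omega_T.\tag{8}$$
Since $\hat A\xrightarrow{p}A$ and $m(\vartheta)\xrightarrow{p}0$, this minimizer converges in probability to the interior point $\vartheta$. With probability tending to one it lies in $\Theta$, and so equals $\hat\vartheta$.

Step 1 gives $(\hat A-A)\sqrt T\,m(\vartheta)=o_p(1)$, which proves (4). Because $E\,m(\vartheta)=0$, Assumption 3.1 and Slutsky's lemma give the limit $N(0,ASA')$, which is (5). ∎

## Appendix C: Additional Examples

These examples justify Remarks 2.1, 3.1 and 3.2. Each modifies the following design, which satisfies Assumptions 2.1–2.4 with $\alpha=\gamma=1$. All variables are scalar, all loadings equal one, and all errors are zero. The factors $\lambda_t,\rho_t$ are independent $N(1,1)$ variables, independent over time, and $(Z_{0,t},Z_{1,t})=(\lambda_t,\rho_t)$.

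**Example C.1** (Separate conditioning). Let $\epsilon_{Y,t}=\rho_t-1$. The errors are mutually independent and $E[\epsilon_{Y,t}\mid\lambda_t]=0$. Assumptions 2.2–2.4 still hold, and the loadings force $\alpha=\gamma=1$. Yet $E[Y_t-W_t-X_t\mid Z_t]=\rho_t-1\ne0$ for $t>T_0$.

**Example C.2** (Collinearity). Duplicate the donor, so that $W_t=(\lambda_t,\lambda_t)'$. Assumptions 2.1–2.4 hold, but $(a,1-a,1)'$ solves (3) for every real $a$.

**Example C.3** (Infinite variance). Let $P(Z_{0,t}=n)=2\cdot3^{-n}$ for $n\ge1$, and let $B_t$ be an independent Bernoulli$(1/3)$ variable. Set $W_t=\lambda_t=(-2)^{Z_{0,t}+B_t}$ and $X_t=\rho_t=Z_{1,t}=1$. Then $E|W_t|<\infty$ and $EW_t^2=\infty$. Assumptions 2.1–2.3 hold, and the regressors are not collinear. Moreover,
$$E[h(W_t)\mid Z_{0,t}=n]=\tfrac23h\big((-2)^n\big)+\tfrac13h\big((-2)^{n+1}\big)$$
vanishes for all $n$ exactly when $h(W_t)$ is a multiple of $W_t$. The only square-integrable multiple is zero, so Assumption 2.4 holds. But $E[W_t\mid Z_t]=0$, so $(a,1)'$ solves (3) for every real $a$.

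**Example C.4** (Mixing without a central limit theorem). Herrndorf (1983) constructs a strictly stationary, strongly mixing, orthonormal sequence $(\zeta_t)$ for which $n^{-1/2}\sum_{t\le n}\zeta_t$ does not converge in law to $N(0,1)$. Take $\epsilon_{Y,t}=\zeta_t$, independent of the factors. Let $\theta=0$, so that $\gamma=0$, and let $g_0=g_1=1$ and $T_0=\lfloor T/2\rfloor$. Use the identity weight matrix and a closed ball $\Theta$ centered at $(1,0)'$.

The observations are stationary and ergodic, and Assumptions 2.1–2.4 and the regularity conditions hold, with
$$G=\frac12\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad S=\frac12\begin{pmatrix}1&0\\0&1\end{pmatrix}.$$
Conclusion (5) would give $\sqrt{T_0}(\hat\alpha-1)\xrightarrow{d}N(0,1)$. By (4), however, $\sqrt{T_0}(\hat\alpha-1)=T_0^{-1/2}\sum_{t\le T_0}\zeta_t+o_p(1)$, which does not have that limit.
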